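\documentclass{article}
\usepackage{amsmath,amssymb}

\title{Deformed logarithms as charts of a\\ convex quantum information manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Ro}{{\mathbb R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cX}{{\cal X}}
\newcommand{\fM}{{\mathfrak M}}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}
{\par\vskip 6pt\noindent{\bf Proof}\ }
{\strut\hfill$\square$\par\vskip 0.4cm}

\begin{document}
\maketitle

\begin{abstract}
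The faithful positive trace-class operators on an infinite-dimensional Hilbert
space are partitioned into convex cones, each open in a Banach space. On every
cone the deformed logarithm $\ln_\phi$ is a global analytic chart,
simultaneously for all $\phi$ that obey certain power bounds and extend
regularly to a complex sector. This includes $\phi(u)=u^q$ with $0<q<2$. No
commutativity is assumed. When the entropy is finite, the mixture connection
and the $\phi$-exponential connection are dual flat connections on one tangent
bundle. For the ordinary logarithm, on any von Neumann algebra, the
perturbations of finite Araki norm of a faithful normal state are
characterized and shown to be closed under mixing. Counterexamples show that
the two obvious larger candidates for such a manifold fail.
\end{abstract}

\section{Introduction}

A $\phi$-exponential family consists of density operators whose deformed
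logarithms $\ln_\phi\rho$ lie in a given affine space. Naudts \cite{NJ04}
introduced these families together with their escort density operators. He
showed that they carry two affine structures, one from mixing and one from
$\ln_\phi$, which are linked by a Legendre transform. He assumed that the
Hamiltonians commute, and he left aside the analysis needed in infinite
dimension. One of his aims was to understand how a quantum information manifold
should be defined. For that purpose both restrictions have to be removed.

In the commutative theory there is a simple solution. The densities whose ratio
to a given one is bounded above and away from zero form an open convex cone, on
which every reasonable $\ln_\phi$ is a chart. Larger manifolds are constructed
in \cite{PS95,NN12,VC13}. The components of the Pistone--Sempi manifold are
still convex \cite{CP07}.

The quantum manifolds of \cite{GS00,SR04,JA06,JA23} are built from exponential
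coordinates, with $\phi(u)=u$. Their mixture structure is either missing or is
placed on the cotangent bundle. The $\alpha$-connections of \cite{GI99} live on
auxiliary $L^p$-bundles. Naudts later obtained dually flat families with
finitely many bounded generators \cite{NJ22}, and described the obstacles to a
deformed non-parametric theory \cite{NJ18}.

The closest earlier work is that of Streater \cite{SR03}, to which \cite{NJ04}
refers. He calls $\rho$ {\sl nearby} $\omega$ if $c\omega\le\rho\le C\omega$ for
some constants $c,C>0$. Theorem 4 of \cite{SR03} states that this holds
precisely when $h=\log\rho-\log\omega$ has finite {\sl Araki norm}
$\sup_{|s|<1/2}\|\omega^sh\omega^{-s}\|$. The first condition is stable under
mixing and the second is linear in $h$, so a manifold with both affine
structures would follow. However, the equivalence fails in infinite dimension.
Proposition \ref{nearby} below shows that no linear condition on $h$ describes
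the nearby states.

The present paper obtains the following results.
\begin{itemize}
\item Every faithful density operator $\omega$ lies in a non-abelian open
convex cone $\cM(\omega)$, and these cones are equal or disjoint. The cone does
not depend on $\phi$. Yet $\ln_\phi$ is a global analytic chart on it for every
$\phi$ that is admissible in the sense of Section 4 (Theorem \ref{chart}). The
deformations of Tsallis with $0<q<2$, of Kaniadakis and of Newton are admissible.
\item If the entropy is finite, the dual structure of \cite{NJ04} holds on the
whole cone. If moreover $\phi(u)=O(u)$ near 0, so do its variational principle
and its escort relation, with infinitely many non-commuting Hamiltonians
(Theorem \ref{dual}).
\item For $\phi(u)=u$ the chart covers the whole model space (Theorem
\ref{onto}). The states of finite Araki norm are identified, on any von Neumann
algebra. They do form a convex set, and the exponential and mixture coordinates
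are analytic functions of each other (Theorem \ref{araki}).
\item In infinite dimension, a manifold on which all bounded perturbations and
mixing are smooth cannot have a relative entropy of class $C^3$. For a thermal
state of the harmonic oscillator, the exponent $1/2$ in the Araki norm is the
only one that gives a convex set (Section 8).
\end{itemize}

The method is to cut the spectrum of $\log\omega$ into shells of equal width,
and to require that $\omega^{-1/2}\rho\,\omega^{-1/2}$ decays slowly away from
the diagonal. The matrix algebra used for this is an operator-valued form of
one studied by Sun \cite{SQ07}, following Jaffard \cite{JS90}. The main new
steps are a lemma on the change of shells and an estimate for the divided
differences of $\ln_\phi$.

Section 2 introduces the algebra and Section 3 the manifold. The charts are
constructed in Section 4. Section 5 gives an example with unbounded
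Hamiltonians. Entropy and duality are the subject of Section 6. Section 7 treats
the ordinary logarithm, Section 8 contains the counterexamples, and Section 9
discusses the scope of the results.

\section{Matrices with off-diagonal decay}

Call an operator on a Hilbert space $\cH$ {\sl faithful} if it is self-adjoint
and positive with trivial kernel. It may be unbounded unless stated otherwise.
Fix $0<\epsilon\le1$ and put $u_n=e^{\epsilon n}$ and $\jb n=1+|n|$ for
$n\in\mathbb Z$. The {\sl shells} of a faithful $\omega$ are its spectral
projections $E_n$ for the intervals $(u_{n-1},u_n]$. A vector is {\sl finite} if
it has components in finitely many shells.

A {\sl matrix} $x$ is a family of bounded operators $x_{ij}:E_j\cH\to E_i\cH$.
Rows and columns may also refer to the shells of two different operators. Let
$|x|$ be the least number such that
\[
\sum_i\|x_{ij}\xi\|^2\le|x|^2\|\xi\|^2
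\qquad\hbox{for all $j$ and all }\xi\in E_j\cH,
\]
and such that the same holds for $x^*$. Let $\cS$ be the Banach space of
matrices with
\[
\|x\|_\cS=\big|\big(\jb{i-j}x_{ij}\big)\big|<\infty .
\]
Its balls are closed under entrywise convergence. If $x^{(n)}$ is the diagonal
$i-j=n$ of $x$, then $\sum_n\|x^{(n)}\xi\|^2\le|x|^2\|\xi\|^2$ for every
$\xi\in\cH$. Hence, for bounded operators $b_n$,
\begin{equation}
\Big\|\sum_nb_nx^{(n)}\Big\|\le\Big(\sum_n\|b_n\|^2\Big)^{1/2}|x|.
\label{diag}
\end{equation}
Since $\sum_n\jb n^{-2}<4$, elements of $\cS$ are bounded operators and
$\|x\|\le2\|x\|_\cS$.

\begin{lemma}\label{multi}
Let $x^1,\dots,x^n\in\cS$ and let $c(k_0,\dots,k_n)$ be scalars of modulus at
most 1. Then
\[
z_{ij}=\sum_{k_1,\dots,k_{n-1}}c(i,k_1,\dots,k_{n-1},j)\,
x^1_{ik_1}x^2_{k_1k_2}\cdots x^n_{k_{n-1}j}
\]
converges absolutely on each vector, and
$\|z\|_\cS\le4^{n-1}\prod_m\|x^m\|_\cS$.
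\end{lemma}

\begin{proof}
First let $t_{ik}\ge0$ be numbers with $\sum_i\jb{i-k}^2t_{ik}^2\le1$ for all
$k$. Then $t$ has norm at most 4 for the sequence norm
$\|m\|^2=\sum_k\jb{k-j}^2m_k^2$. To see this, use
$\jb{i-j}\le\jb{i-k}+\jb{k-j}$. The first term contributes at most
$\sum_k|m_k|\le2\|m\|$, by Minkowski's inequality. The second contributes at
most $2\|m\|$, because
\[
\sum_i\Big(\sum_kt_{ik}\jb{k-j}|m_k|\Big)^2
\le4\sum_{i,k}\jb{i-k}^2t_{ik}^2\jb{k-j}^2m_k^2\le4\|m\|^2 .
\]
Now assume that all $\|x^m\|_\cS=1$ and fix a unit vector $\xi\in E_j\cH$. Let
$m_k$ be the sum of the norms of all vectors
$x^2_{kk_2}\cdots x^n_{k_{n-1}j}\xi$. By induction $\|m\|\le4^{n-2}$. With the
factor $x^1$ included, the corresponding sums are $\sum_kt_{ik}m_k$. Here the
$k$-th column of $t$ is a convex combination of sequences
$(\|x^1_{ik}\eta\|)_i$ with unit vectors $\eta\in E_k\cH$, so the first step
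applies. This bounds the columns of $z$. Take adjoints for the rows.
\end{proof}

In particular, $\cS$ is an algebra. The next proof uses Brandenburg's argument
\cite{BL75}.

\begin{lemma}\label{inverse}
If $|x|<\infty$ and $y\in\cS$, then the columns of $xy$ have norm at most
$C|x|\,\|y\|^{1/2}\|y\|_\cS^{1/2}$. If $p\in\cS$ is a positive operator with
bounded inverse, then $p^{-1}\in\cS$.
\end{lemma}

\begin{proof}
For a unit vector $\xi\in E_j\cH$, splitting the sum at $|k-j|=L$ gives
\[
\sum_k\|y_{kj}\xi\|\le C\big(L^{1/2}\|y\|+L^{-1/2}\|y\|_\cS\big).
\]
The choice $L=\|y\|_\cS/\|y\|$ proves the first claim. The map
$Dy=((i-j)y_{ij})$ is a derivation, and $\|y\|_\cS\le\|y\|+|Dy|$. Hence
$\|y^2\|_\cS\le C\|y\|^{1/2}\|y\|_\cS^{3/2}$. Apply this to $y^n$ and take
$n$-th roots. It follows that the spectral radius of $y$ in $\cS$ is at most
$\|y\|$. So the Neumann series of $y=1-p/\|p\|$ converges in $\cS$.
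\end{proof}

\section{The manifold}

Write $\rho\asymp\omega$ if the faithful operators $\rho$ and $\omega$ are
nearby, in the sense of forms. There is then a bounded invertible $V$ with
\begin{equation}
\rho^{1/2}=V\omega^{1/2}=\omega^{1/2}V^*,\qquad
\rho^{-1/2}=\omega^{-1/2}V^{-1}=(V^*)^{-1}\omega^{-1/2}.
\label{V}
\end{equation}
Thus $\rho=\omega^{1/2}p\,\omega^{1/2}$ with $p=V^*V$. Let $E'_n$ be the shells
of $\rho$, and consider $V$ as the matrix $(E'_iVE_j)$.

\begin{lemma}\label{shells}
If $\rho\asymp\omega$ and $p\in\cS$, then $V$, $V^{-1}$ and the matrix
$(e^{\epsilon|i-j|/2}E'_iE_j)$ belong to $\cS$.
\end{lemma}

\begin{proof}
Let $\xi\in E_j\cH$ be a unit vector. From $\rho^{-1/2}V\xi=\omega^{-1/2}\xi$
one gets $\|E'_iV\xi\|\le Ce^{\epsilon(i-j)/2}$, which suffices for $i\le j$.
Next, $(\rho+t)^{-1}\le C(\omega+t)^{-1}$ uniformly in $t>0$. By (\ref{V}) this
gives
\[
\rho(\rho+t)^{-1}\le C\,V\omega(\omega+t)^{-1}V^*.
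\]
Evaluate both sides on $V\xi$, with $t=u_{j+n}$, to obtain
\[
\sum_{i>j+n}\|E'_iV\xi\|^2
\le C\sum_k\min\{1,e^{\epsilon(k-j-n)}\}\|E_kp\xi\|^2 .
\]
Multiply by $n+1$ and sum over $n\ge0$. The result is
\[
\sum_{i>j}\jb{i-j}^2\|E'_iV\xi\|^2\le C\|p\|_\cS^2 .
\]
This bounds the columns of $V$. By Lemma \ref{inverse} the same argument applies
to $\rho^{-1}$, $\omega^{-1}$ and $p^{-1}$, with the order of the shells
reversed. It bounds the columns of $(V^*)^{-1}$, that is, the rows of $V^{-1}$.

Now let $\zeta\in E'_i\cH$ be a unit vector. Put $\alpha=V^{-1}\zeta$ and
$\beta=V^*\zeta=p\alpha$. By (\ref{V}), $\omega^{-1/2}\alpha=\rho^{-1/2}\zeta$
and $\omega^{1/2}\beta=\rho^{1/2}\zeta$. Hence
\begin{equation}
\|E_k\alpha\|\le Ce^{\epsilon(k-i)/2},\qquad
\|E_k\beta\|\le Ce^{\epsilon(i-k)/2}.
\label{oneside}
\end{equation}
Write $\|\eta\|_s^2=\sum_k\jb{k-i}^{2s}\|E_k\eta\|^2$, and let $0\le s\le2/3$
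and $t=s+1/3$. To bound $\|\beta\|_t$ only the components with $l<i$ need
attention. Split them as
\[
E_l\beta=\sum_{k\le i}p_{lk}E_k\alpha+\sum_{k>i}p_{lk}E_k\alpha .
\]
The first sum contributes at most
$\|p\|_\cS\sum_{k\le i}\jb{k-i}\|E_k\alpha\|$, which is bounded by
(\ref{oneside}). In the second sum $l<i<k$, so that
$\jb{l-k}\ge\jb{l-i}^t\jb{k-i}^{1-t}$. It contributes at most
\[
\|p\|_\cS\sum_{k>i}\jb{k-i}^{t-1}\|E_k\alpha\|\le C\|\alpha\|_s .
\]
Therefore $\|\beta\|_{s+1/3}\le C(1+\|\alpha\|_s)$. In the same way
$\alpha=p^{-1}\beta$ gives $\|\alpha\|_{s+1/3}\le C(1+\|\beta\|_s)$. Starting
from $s=0$, three steps bound $\|\alpha\|_1$ and $\|\beta\|_1$ uniformly in $i$
and $\zeta$. Hence $V,V^{-1}\in\cS$.

Finally, for $\xi\in E_j\cH$ one has
\[
e^{\epsilon(i-j)/2}\|E'_i\xi\|\le Cu_j^{-1/2}\|E'_i\rho^{1/2}\xi\|
=C\|E'_iV(\omega/u_j)^{1/2}\xi\| .
\]
This bounds the part $i\ge j$ of the columns of the last matrix. For $i<j$ use
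$(V^*)^{-1}$ in place of $V$. For the rows use $V^{-1}$ and $V^*$.
\end{proof}

From here to the end of Section 6, $\omega$ is bounded. Define
\[
\cM(\omega)=\{\omega^{1/2}p\,\omega^{1/2}:\ p\in\cS
\hbox{ positive with bounded inverse}\}.
\]
This is an open convex cone in the real Banach space
$\cT(\omega)=\{\omega^{1/2}y\,\omega^{1/2}:y=y^*\in\cS\}$. If $\omega$ is a
density operator, it contains $(1-t)v+t\omega$ for $0<t\le1$ and every density
operator $v$ supported on finitely many shells. So its elements of trace 1 are
dense among all density operators, in trace norm.

The deformed logarithm is $\ln_\phi u=\int_1^u{\rm d}r/\phi(r)$. Its divided
differences are denoted $\ln_\phi[x_0,\dots,x_n]$. Assume that $\phi$ is
positive and that $\phi(u)$ and $u^2/\phi(u)$ are nondecreasing. One has
\[
\ln_\phi[x,y]=\int_0^1\frac{{\rm d}t}{\phi(tx+(1-t)y)},\qquad
xy\ln_\phi[x,y]=\int_0^1\frac{m_t^2\,{\rm d}t}{\phi(m_t)},
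\]
where $1/m_t=t/x+(1-t)/y$. The first expression is nonincreasing in each
variable and the second is nondecreasing. Hence
$\gamma(x,y)=\sqrt{xy}\,\ln_\phi[x,y]$ satisfies
\begin{equation}
\gamma(x,y')\le\max\{y/y',y'/y\}^{1/2}\,\gamma(x,y).
\label{gamma}
\end{equation}

Let $\cD$ be the range of $\omega^{1/2}$, with norm $\|\omega^{-1/2}\xi\|$.
Nearby operators give the same space. Let $\cY_\phi(\omega)$ consist of the
bounded Hermitian forms $a$ on $\cD$ for which
\[
\|a\|_\phi=\big\|\big(a_{ij}/\gamma(u_i,u_j)\big)\big\|_\cS<\infty .
\]
Every Hermitian matrix with $\|a\|_\phi<\infty$ defines such a form, because
$u_iu_j\ln_\phi[u_i,u_j]$ is bounded on the non-zero shells. So
$\cY_\phi(\omega)$ is a real Banach space. For $\phi=1$ it is $\cT(\omega)$.

None of these spaces depends on $\epsilon$. Indeed, by (\ref{gamma}),
$\|a\|_\phi$ is equivalent to
\[
\sup_{t>0}\big\|w(\omega,t)\,a\,1_{(t/e,t]}(\omega)\big\|,\qquad
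w(x,t)=\frac{1+|\log(x/t)|}{\gamma(x,t)} .
\]
They do not depend on the base point either.

\begin{proposition}\label{base}
If $\rho\in\cM(\omega)$, then $\cY_\phi(\rho)=\cY_\phi(\omega)$ and
$\cT(\rho)=\cT(\omega)$, with equivalent norms. Moreover
$\cM(\rho)=\cM(\omega)$.
\end{proposition}

\begin{proof}
The sum $\sum_kE_k$ converges strongly to 1 on $\cD$. Hence the matrix of
$a\in\cY_\phi(\omega)$ in the shells of $\rho$ is
$\sum_{k,l}(E'_iE_k)a_{kl}(E_lE'_j)$. By (\ref{gamma}),
\[
\gamma(u_k,u_l)\le e^{\epsilon|i-k|/2}e^{\epsilon|l-j|/2}\gamma(u_i,u_j).
\]
Lemma \ref{shells}, and Lemma \ref{multi} with $n=3$, show that
$\cY_\phi(\omega)$ embeds boundedly in $\cY_\phi(\rho)$. The adjoint of the
matrix in Lemma \ref{shells} gives the reverse embedding. The choice $\phi=1$
gives the claim on $\cT$. Finally, $\cM(\omega)$ is the set of elements of
$\cT(\omega)$ that are nearby $\omega$.
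\end{proof}

\section{Deformed logarithms as charts}

A positive function $\phi$ on $(0,\infty)$ is called {\sl admissible} if the
following holds for some $0<\delta<1$ and $0<\theta<\pi/2$.
\begin{itemize}
\item[(i)] The local exponent $u\phi'(u)/\phi(u)$ lies in $[0,2]$ for all $u$,
and in $[\delta,2-\delta]$ for $u\le1$.
\item[(ii)] The function $1/\phi$ extends holomorphically to a neighbourhood of
the sector $\{z\ne0:|\arg z|\le\theta\}$, and $|1/\phi(z)|\le C/\phi(|z|)$ on
this sector.
\end{itemize}
Examples are $u^q$ with $0<q<2$, Kaniadakis' $2u/(u^\kappa+u^{-\kappa})$ with
$0<\kappa<1$ \cite{KG01}, and Newton's $u/(1+u)$ \cite{NN12,NJ18}.

\begin{lemma}\label{divided}
Let $\phi$ be admissible and $R\ge1$. There is a constant $B$ such that, for all
$n\ge2$ and $x_0,\dots,x_n\in(0,R]$,
\[
\big|\ln_\phi[x_0,\dots,x_n]\big|\,x_1\cdots x_{n-1}
\le B^{n-1}\ln_\phi[x_0,x_n].
\]
\end{lemma}

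\begin{proof}
Assume $x_0\le x_n$, and put
\[
F(z)=\frac{x_1\cdots x_{n-1}}{\prod_{k=0}^n(z-x_k)},\qquad
f(r)=\frac R{(r+R)(r+x_0)(r+x_n)} .
\]
If $|z|=r$ and $|\arg z|\ge\theta$, then $|z-x|\ge c(r+x)$ for $x>0$. Hence
$|F(z)|\le C^nf(r)$ for such $z$. In the sector, $\ln_\phi z$ is
$O(r^{\delta-1})$ at 0 and $O(r)$ at infinity. So the quantity to be estimated
is, up to a factor $2\pi$, the modulus of $\int F(z)\ln_\phi z\,{\rm d}z$ along
the boundary of the sector.

On the two rays, $\ln_\phi z$ differs from $\ln_\phi r$ by at most $Cr/\phi(r)$.
The terms with $\ln_\phi r$ add up to $\int_0^\infty A'(r)\ln_\phi r\,{\rm d}r$,
where $A(r)$ is the integral of $F$ along the arc $|z|=r$,
$\theta\le\arg z\le2\pi-\theta$. Note that $|A(r)|\le2\pi rC^nf(r)$. Integrate
by parts. The boundary terms vanish, and altogether one finds the bound
\[
C^n\int_0^\infty\frac{rf(r)}{\phi(r)}\,{\rm d}r ,
\]
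with a new constant $C$. By (i), for $r\le r'\le R$ the ratio $\phi(r')/\phi(r)$
lies between $R^{-\delta}(r'/r)^\delta$ and $R^\delta(r'/r)^{2-\delta}$. The
ranges $(0,x_0)$, $(x_0,x_n)$, $(x_n,R)$ and $(R,\infty)$ therefore contribute
to the last integral at most
\[
\frac{Cx_0}{x_n\phi(x_0)},\qquad
\frac{\ln_\phi x_n-\ln_\phi x_0}{x_n},\qquad
\frac C{\phi(x_n)},\qquad\frac1{\phi(R)} .
\]
Each of these is at most $C\ln_\phi[x_0,x_n]$, by the two monotonicity
properties stated before (\ref{gamma}).
\end{proof}

The function $u\ln_\phi u$ is bounded near 0. So $\ln_\phi\rho$ is a bounded form
on $\cD$ whenever $\rho\asymp\omega$. This form determines $\rho$, because
$\ln_\phi\rho$ is bounded above and $\cD$ is a form core for it.

\begin{theorem}\label{chart}
Let $\omega$ be bounded and faithful, and let $\phi$ be admissible. Then
\[
\chi_\phi(\rho)=\ln_\phi\rho-\ln_\phi\omega
\]
is a real-analytic diffeomorphism of $\cM(\omega)$ onto an open subset of
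$\cY_\phi(\omega)$.
\end{theorem}

\begin{proof}
Fix $\rho\in\cM(\omega)$, put $R=6\|\rho\|+1$, and take $B$ from Lemma
\ref{divided}. The value of $\epsilon$ is chosen below. Round the spectrum of
$\rho$ upwards, setting $\rho_0=\sum_nu_nE'_n$. This operator has the same shells
as $\rho$ and lies in $\cM(\rho)=\cM(\omega)$. For $y=y^*\in\cS$ with
$\|y\|_\cS<r$ let $\tau=\rho_0^{1/2}(1+y)\rho_0^{1/2}$.

Let $\Gamma$ be the boundary of $\{|\arg z|<\theta,\ |z|<R\}$. On $\Gamma$ the
operator $P_z=\rho_0(z-\rho_0)^{-1}$ has a norm bound that depends only on
$\theta$. For small $r$ the series
\[
\rho_0^{1/2}(z-\tau)^{-1}\rho_0^{1/2}=\sum_{n\ge0}P_z(yP_z)^n
\]
therefore converges uniformly on $\Gamma$. Since $\ln_\phi$ is integrable on
$\Gamma$, Cauchy's formula for $\ln_\phi\tau$ holds as an identity of forms on
$\cD$. It yields the Daleckii--Krein expansion
\begin{equation}
\frac{(\ln_\phi\tau-\ln_\phi\rho_0)_{ij}}{\gamma(u_i,u_j)}
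=y_{ij}+\sum_{n\ge2}\ \sum_{k_1,\dots,k_{n-1}}
c_n\;y_{ik_1}\cdots y_{k_{n-1}j},
\label{series}
\end{equation}
with
\[
c_n=\frac{\ln_\phi[u_i,u_{k_1},\dots,u_{k_{n-1}},u_j]\;
u_{k_1}\cdots u_{k_{n-1}}}{\ln_\phi[u_i,u_j]} .
\]
The interchange of sums and integral is justified by the absolute convergence in
Lemma \ref{multi}. By Lemmas \ref{multi} and \ref{divided}, the $n$-th term of
(\ref{series}) comes from an $n$-linear map on $\cS$ of norm at most
$(4B)^{n-1}$. Take $r$ so small that $\sum_{n\ge2}n(4Br)^{n-1}<1$. Then
(\ref{series}) is analytic on the ball $\|y\|_\cS<r$, with invertible derivative
at each point.

The radius $r$ depends on $B$ and $\theta$, but not on $\epsilon$. The operator
$\rho$ itself corresponds to a block-diagonal $y$ with $\|y\|_\cS\le\epsilon$.
Choose $\epsilon<r$. By the inverse function theorem and Proposition \ref{base},
$\tau\mapsto\ln_\phi\tau-\ln_\phi\rho$ is an analytic diffeomorphism from a
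neighbourhood of $\rho$ in $\cT(\omega)$ onto an open subset of
$\cY_\phi(\omega)$. Since $\cM(\omega)$ is connected, $\chi_\phi$ takes all its
values in $\cY_\phi(\omega)$. It is injective by the remark before the theorem.
\end{proof}

Each admissible $\phi$ thus defines a flat torsion-free connection $\nabla^\phi$
on the tangent bundle of $\cM(\omega)$, for which $\chi_\phi$ is an affine
chart. The inclusion in $\cT(\omega)$ defines the mixture connection $\nabla^m$.
The choices $\phi(u)=u^q$ give Amari's $\alpha$-connections with $\alpha=2q-1$.

\section{Example}

Let $\phi(u)=u^q$ with $1<q<2$, and let $Q$ and $P$ be position and momentum on
$L^2(\Ro)$. Consider the real linear combinations $A$ of
\[
1,\quad Q,\quad P,\quad Q^2,\quad P^2,\quad QP+PQ
\]
which have a positive definite quadratic part and a positive lowest eigenvalue.
They form an open convex cone. The quantum $q$-Gaussians $\rho_A=A^{-1/(q-1)}$
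are trace-class and satisfy $\ln_\phi\rho_A=(1-A)/(q-1)$. They form a
$\phi$-exponential family with unbounded, non-commuting Hamiltonians.

This whole family lies in a single $\cM(\omega)$. Indeed, an affine canonical
transformation brings a given $A$ to the form $\alpha N+\beta$, with $N$ the
number operator and $\alpha,\beta>0$. In the number basis a quadratic polynomial
$a$ has elements $a_{mn}=O(1+n)$, which vanish for $|m-n|>2$. In the shells of
$\rho_A$ it therefore has finitely many non-zero diagonals, with blocks of norm
$O(u_j^{1-q})$. Since $\gamma(u,u)=u^{1-q}$, it belongs to $\cY_\phi(\rho_A)$.
For small $a$ the space $\cD$ is a form core for $A+a$, so Theorem \ref{chart}
gives $\rho_{A+a}\in\cM(\rho_A)$. By Proposition \ref{base} the cone
$\cM(\rho_A)$ is locally constant in $A$, hence constant.

\section{Variational principle and duality}

Let $\phi$ be admissible and put $f(u)=\int_0^u\ln_\phi r\,{\rm d}r$. The entropy
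and relative entropy of \cite{NJ04} can be written as
\begin{align*}
I_\phi(\rho)&=f(1)-\Tr f(\rho),\\
I_\phi(\rho\|\tau)&=I_\phi(\tau)-I_\phi(\rho)-\Tr(\rho-\tau)\ln_\phi\tau .
\end{align*}
For $v=\omega^{1/2}y\,\omega^{1/2}$ and a form $a$ on $\cD$, the symbol $\Tr va$
means $\Tr y(\omega^{1/2}a\,\omega^{1/2})$, provided that the operator in
brackets is trace-class. By (\ref{V}) the value does not change when $\omega$ is
replaced by a nearby operator. Let $\cM_1(\omega)$ be the set of elements of
$\cM(\omega)$ with trace 1.

\begin{theorem}\label{dual}
Let $\phi$ be admissible and let $\omega$ be a faithful density operator with
$I_\phi(\omega)$ finite.

(a) Entropy and relative entropy are finite and real-analytic on $\cM(\omega)$.
The Hessian of $-I_\phi$ is the positive definite form
\[
g_\rho(v,w)=\Tr v\,{\rm d}\chi_\phi(\rho)w .
\]
The connections $\nabla^m$ and $\nabla^\phi$ are dual with respect to $g$.

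(b) Assume also that $\phi(u)=O(u)$ as $u\to0$. Then the relation
\[
\ln_\phi\rho=\ln_\phi\omega+G-H
\]
defines an analytic diffeomorphism $H\mapsto(\rho_H,G(H))$ from an open subset of
$\cY_\phi(\omega)$ onto $\cM_1(\omega)\times\Ro$. The minimum
\[
F(H)=\min_{\rho\in\cM_1(\omega)}\{\Tr\rho H+I_\phi(\rho\|\omega)\}
\]
is attained at $\rho_H$ only, and
\[
{\rm d}F=\Tr\rho_H\,{\rm d}H,\qquad{\rm d}G=\Tr\sigma_H\,{\rm d}H,
\]
where $\sigma_H=\phi(\rho_H)/\Tr\phi(\rho_H)$ is the escort density operator.
\end{theorem}

\begin{proof}
(a) For $u\le1/2$ one has $|\ln_\phi u|\ge u/\phi(2u)\ge u/(4\phi(u))$. Hence
\[
\frac{u^2}{4\phi(u)}\le u|\ln_\phi u|\le|f(u)| .
\]
Near 0 the function $|f|$ is increasing and concave, and nearby operators have
comparable eigenvalues. So $f(\rho)$ and $\rho\ln_\phi\rho$ are trace-class for
all $\rho\in\cM(\omega)$, and
\[
\sum_j\frac{u_j^2}{\phi(u_j)}\dim E_j\cH<\infty .
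\]
Let $a\in\cY_\phi(\omega)$. For $i\le j$ one has
$u_iu_j\ln_\phi[u_i,u_j]\le u_j^2/\phi(u_j)$. So the part $i\le j$ of the $j$-th
column of $\omega^{1/2}a\,\omega^{1/2}$ has norm at most
$\|a\|_\phi u_j^2/\phi(u_j)$, and its rank is at most $\dim E_j\cH$. The other
entries are handled by taking adjoints. Therefore $\Tr va$ is a bounded bilinear
form on $\cT(\omega)\times\cY_\phi(\omega)$.

Let $(r_m,\psi_m)$ and $(t_n,\eta_n)$ be the eigenvalues and eigenvectors of
$\rho$ and $\tau$. The usual proof of Klein's inequality gives
\[
I_\phi(\rho\|\tau)=\sum_{m,n}|\langle\psi_m,\eta_n\rangle|^2
\big(f(r_m)-f(t_n)-(r_m-t_n)f'(t_n)\big)\ge0,
\]
with equality only if $\rho=\tau$. Moreover,
\[
I_\phi(\rho\|\tau)+I_\phi(\tau\|\rho)
=\Tr(\rho-\tau)\big(\chi_\phi(\rho)-\chi_\phi(\tau)\big),
\]
which is of second order in $\rho-\tau$. Hence $-I_\phi$ is convex, with
Fr\'echet derivative $v\mapsto\Tr v(\ln_\phi\omega+\chi_\phi(\rho))$.
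Analyticity and the formula for the Hessian follow from Theorem \ref{chart}. If
$g_\rho(w,w)=0$, then $g_\rho(v,w)=0$ for all $v$. This forces
${\rm d}\chi_\phi(\rho)w=0$, so that $w=0$. Finally, for vector fields $U,W,Z$
the product rule gives
\[
Z\,g(U,W)=g(\nabla^m_ZU,W)+g(U,\nabla^\phi_ZW).
\]

(b) Since $\gamma(u,u)=u/\phi(u)$ is bounded below on the spectrum, 1 belongs to
$\cY_\phi(\omega)$. For small $t$ the operator with deformed logarithm
$\ln_\phi\rho+t$ then lies in $\cM(\omega)$. Differentiation of its eigenvalues
gives $\phi(\rho)\in\cT(\omega)$ and ${\rm d}\chi_\phi(\rho)\phi(\rho)=1$.

Consider the map $(\rho,G)\mapsto H=G-\chi_\phi(\rho)$. It is injective, because
adding a non-zero constant to $\ln_\phi\rho$ changes the trace of $\rho$. Its
derivative is $(v,t)\mapsto{\rm d}\chi_\phi(\rho)(t\phi(\rho)-v)$ with
$\Tr v=0$. This is bijective because $\Tr\phi(\rho)>0$. The first claim follows.

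By the definition of relative entropy,
$\Tr\rho H+I_\phi(\rho\|\omega)-I_\phi(\rho\|\rho_H)$ is constant on
$\cM_1(\omega)$. This proves the variational principle. The formula for
${\rm d}F$ follows because $\rho_H$ is a critical point. Finally,
\[
\Tr\phi(\rho)({\rm d}G-{\rm d}H)=g_\rho(\phi(\rho),{\rm d}\rho)
=g_\rho({\rm d}\rho,\phi(\rho))=\Tr{\rm d}\rho=0 .
\]
\end{proof}

In the example of Section 5 the entropy is finite when $q<3/2$. Both parts of the
theorem then apply.

\section{The Boltzmann--Gibbs case}

Let now $\phi(u)=u$, and put $K=\log\omega$. For bounded self-adjoint $h$ let
$h(s)$ be the matrix $\omega^sh\omega^{-s}$, and let $k=h(1/2)$. In the next
lemma $\omega$ may be unbounded. Its first assertion is the standard expansional
argument, as used in \cite{AH73,SR03}.

\begin{lemma}\label{dyson}
Assume that $h(s)$ is bounded for $|s|<1/2$, that
$\int_{-1/2}^{1/2}\|h(s)\|\,{\rm d}s$ is finite, and that $|k|<\infty$. Then
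$\rho=e^{K+h}$ is nearby $\omega$, with $V=W(1/2)$, where
\begin{equation}
W(s)=\sum_{n\ge0}\int_0^s{\rm d}s_n\int_0^{s_n}{\rm d}s_{n-1}\cdots
\int_0^{s_2}{\rm d}s_1\,h(s_1)\cdots h(s_n).
\label{W}
\end{equation}
Moreover, as matrices,
\begin{equation}
[K,p]=pk-k^*p .
\label{comm}
\end{equation}
\end{lemma}

\begin{proof}
By the three lines theorem $h(s)$, and hence $W(s)$, is holomorphic in the strip
$|{\rm Re}\,s|<1/2$. For imaginary $s$ one has $\rho^s=W(s)\omega^s$. Take
matrix elements between finite vectors of $\rho$ and of $\omega$, continue
analytically, and let $s\to\pm1/2$. This gives $\rho\le C\omega$ and
$\rho^{-1}\le C\omega^{-1}$, as well as the formula for $V$.

For a finite vector $\xi$ one has $\omega^{1/2}(K+h)\omega^{-1/2}\xi=(K+k)\xi$.
Since $K+h$ commutes with $\rho$, it follows that
$\langle(K+k)\xi,p\eta\rangle=\langle p\xi,(K+k)\eta\rangle$ for finite $\xi$
and $\eta$. This is (\ref{comm}).
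\end{proof}

\begin{theorem}\label{onto}
For bounded faithful $\omega$ and $\phi(u)=u$, the chart $\chi_\phi$ maps
$\cM(\omega)$ onto all of $\cY_\phi(\omega)$.
\end{theorem}

\begin{proof}
Here $\gamma(u_i,u_j)$ is comparable to $\jb{i-j}e^{-\epsilon|i-j|/2}$. So
$h\in\cY_\phi(\omega)$ means that $|(e^{\epsilon|i-j|/2}h_{ij})|<\infty$. Then
$|k|<\infty$, and (\ref{diag}) gives $\|h(s)\|\le C(1/2-|s|)^{-1/2}$. By Lemma
\ref{dyson}, $e^{K+th}=\omega^{1/2}p_t\,\omega^{1/2}$ with $p_t$ invertible and
norm continuous in $t\in[0,1]$.

The set of $t$ with $p_t\in\cS$ contains 0, and is open by Theorem \ref{chart}.
The matrices $[K,p_t]$ and $\epsilon Dp_t$ differ by an operator of norm at most
$2\|p_t\|$. So on this set (\ref{comm}) and Lemma \ref{inverse} give
\[
\|p_t\|_\cS\le C\big(1+\|p_t\|_\cS^{1/2}\big),
\]
with $C$ independent of $t$. Hence $\|p_t\|_\cS$ is uniformly bounded there, and
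the set is also closed. It therefore contains $t=1$.
\end{proof}

To treat the Araki norm one more space is needed. Let $x_+$ be the part $i>j$ of
a matrix $x$. Let $\cR$ be the Banach space of bounded $x$ for which $x_+$ is
bounded too, with norm $\|x\|+\|x_+\|$. It is closed under adjoints.

\begin{lemma}\label{riesz}
Multiplication is a bounded map $\cR\times\cS\to\cR$ and $\cS\times\cR\to\cR$.
For bounded self-adjoint $h$, the following are equivalent: $k$ is bounded;
$k\in\cR$; $k-k^*\in\cR$.
\end{lemma}

\begin{proof}
For $x\in\cR$ and $y\in\cS$ one has $(xy)_+=x_+y+\sum_nb_ny^{(n)}$, where
$\pm b_n$ is a sum of $|n|$ consecutive diagonals of $x$. Such a sum is the
integral of the matrices $(e^{{\rm i}t(i-j)}x_{ij})$ against a modulated
Dirichlet kernel. Hence $\|b_n\|\le C\log(2+|n|)\|x\|$. Now apply (\ref{diag}),
using $\sum_n\jb n^{-2}\log^2(2+|n|)<\infty$. Take adjoints for the other
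product.

The entries of $k$ with $i\le j$ have norm at most
$Ce^{-\epsilon|i-j|/2}\|h\|$. So $k-k_+$ and $(k^*)_+$ have norm at most
$C\|h\|$. The second claim follows.
\end{proof}

Let $\fM$ be a von Neumann algebra in standard form. In the rest of this section
$\omega$ is a faithful normal positive functional on $\fM$, with vector
$\Omega$, modular operator $\Delta$ and conjugation $J$. Shells, $K$ and $h(s)$
now refer to $\Delta$. The following facts are standard \cite{AH73,DJP03}.
\begin{itemize}
\item The functionals $\rho$ with $c\omega\le\rho\le C\omega$ are those of the
form $\rho(x)=\langle\Omega,JpJx\Omega\rangle$ with $p\in\fM$ positive and
invertible. The relative modular operator $\Delta_\rho$ is defined by the form
$x\Omega\mapsto\rho(xx^*)$, and so equals $\Delta^{1/2}p\Delta^{1/2}$.
\item Each self-adjoint $h\in\fM$ defines a faithful normal positive functional
$\omega^h$ with $\log\Delta_{\omega^h}=K+h$. One has
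$(\omega^a)^b=\omega^{a+b}$. Araki's relative entropy of $\omega^a$ with respect
to $\omega^b$ is $\omega^a(a-b)$.
\item Every $\rho$ nearby $\omega$ equals $\omega^h$ for a unique such $h$.
\end{itemize}

Let $\cA(\omega)$ be the Banach space of self-adjoint $h\in\fM$ with finite Araki
norm. By the three lines theorem this norm equals $\|k\|$. It is finite if and
only if $\omega(hxh)\le C\omega(x)$ for all $x\ge0$. Hence nearby functionals
have the same space $\cA$, with equivalent norms. Put
\[
\cN(\omega)=\{\omega^h:h\in\cA(\omega)\},\qquad
\cX=\{y=y^*\in\fM:[K,y]\in\cR\}.
\]
Give $\cX$ the graph norm, and identify $y\in\cX$ with the functional
$\langle\Omega,JyJ\,\cdot\,\Omega\rangle$.

\begin{theorem}\label{araki}
For every faithful normal positive functional $\omega$ on a von Neumann algebra,
$\cN(\omega)$ is the set of positive invertible elements of $\cX$. In particular
it is an open convex cone. The map $h\mapsto\omega^h$ is a real-analytic
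diffeomorphism of $\cA(\omega)$ onto this cone.
\end{theorem}

\begin{proof}
Let $h\in\cA(\omega)$. By Lemma \ref{dyson}, $p$ is positive and invertible and
$[K,p]$ is bounded. Hence $p\in\cS$. Then (\ref{comm}) and Lemma \ref{riesz} give
$p\in\cX$. The same steps prove analyticity. By (\ref{W}), $p$ is an analytic
function of $h$ with values in the bounded operators. By (\ref{comm}) it is then
analytic with values in $\cS$, and by (\ref{comm}) again with values in $\cX$.

Conversely, let $p\in\cX$ be positive and invertible. It represents a functional
$\rho=\omega^h$ with $h\in\fM$. Since $p\in\cS$, Lemma \ref{shells} applies to
$\Delta_\rho$ and $\Delta$. Let $\zeta_1,\zeta_2$ be finite vectors of
$\Delta_\rho$. The vectors $\alpha_m=V^{-1}\zeta_m$ lie in the domain of $K$,
because $V^{-1}\in\cS$. By (\ref{V}),
\[
\alpha_m=\Delta^{1/2}\Delta_\rho^{-1/2}\zeta_m,\qquad
p\alpha_m=\Delta^{-1/2}\Delta_\rho^{1/2}\zeta_m .
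\]
Summation over the shells of $\Delta$ gives
\[
\langle\alpha_1,[K,p]\alpha_2\rangle
=\langle K\Delta_\rho^{-1/2}\zeta_1,\Delta_\rho^{1/2}\zeta_2\rangle
-\langle\Delta_\rho^{1/2}\zeta_1,K\Delta_\rho^{-1/2}\zeta_2\rangle .
\]
Insert $K=\log\Delta_\rho-h$. The terms with $\log\Delta_\rho$ cancel. What
remains is an identity of matrices in the shells of $\Delta_\rho$,
\[
(V^*)^{-1}[K,p]V^{-1}=k'-k'^*,\qquad
k'=\Delta_\rho^{1/2}h\Delta_\rho^{-1/2}.
\]
The left side lies in $\cR$ by Lemmas \ref{shells} and \ref{riesz}. Hence $k'$ is
bounded. Since $\Delta_\rho\asymp\Delta$, so is $k$. Thus $h\in\cA(\omega)$.

It remains to invert the derivative. At $h=0$ it is
\[
L_\omega h=\int_{-1/2}^{1/2}h(s)\,{\rm d}s .
\]
For the modular group this is the Fourier multiplier
$\sinh(\lambda/2)/(\lambda/2)$. On every matrix entry it is inverted by
\[
h=\frac\pi2\int_{-\infty}^\infty
\frac{\Delta^{{\rm i}t}y\Delta^{-{\rm i}t}}{\cosh^2\pi t}\,{\rm d}t .
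\]
If $y\in\cX$, this $h$ is a self-adjoint element of $\fM$ with
$k-k^*=[K,y]\in\cR$. By Lemma \ref{riesz} it lies in $\cA(\omega)$. So
$L_\omega$ is a bijection of $\cA(\omega)$ onto $\cX$, which is the linear span
of $\cN(\omega)$.

At another point $\rho=\omega^a$ the derivative, as a map into the predual, is
$L_\rho$. Since $\cA(\rho)=\cA(\omega)$, one has $\cN(\rho)=\cN(\omega)$. Hence
$L_\rho$ is a bijection between the same two spaces. The inverse function
theorem finishes the proof.
\end{proof}

It follows that Araki's relative entropy is analytic on $\cN(\omega)$. As in
Theorem \ref{dual}, the exponential and mixture connections are dual for the
pairing ${\rm d}\rho({\rm d}h)$, which is the Bogoliubov--Kubo--Mori metric.

Because mixture coordinates form a chart, the implicit function theorem can
handle infinitely many linear constraints. An instance is the existence of
bounded Lagrange multipliers for prescribed marginals, at weak coupling. For
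finite dimension, without a smallness assumption, see \cite{FGP23}.

\begin{corollary}
Let $\omega_1,\omega_2$ be faithful normal states and
$\omega=\omega_1\otimes\omega_2$. For all sufficiently small $c\in\cA(\omega)$
there exist $a_m\in\cA(\omega_m)$, analytic in $c$, such that
$\omega^{c+a_1\otimes1+1\otimes a_2}$ has marginals $\omega_1$ and $\omega_2$.
\end{corollary}

\begin{proof}
The map ${\rm id}\otimes\omega_2$ intertwines the modular groups. So it is
bounded from $\cA(\omega)$ to $\cA(\omega_1)$, and the first marginal of
$L_\omega h$ is $L_{\omega_1}({\rm id}\otimes\omega_2)h$. The same holds for the
second marginal. By Theorem \ref{araki} the pair of marginals is therefore an
analytic function of $(c,a_1,a_2)$. Impose $\omega_2(a_2)=0$. At the origin the
derivative with respect to $(a_1,a_2)$ is
\[
(a_1,a_2)\mapsto
\big(L_{\omega_1}a_1,\ L_{\omega_2}a_2+\omega_1(a_1)\omega_2\big).
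\]
This is a bijection onto the pairs with equal total mass. Apply the implicit
function theorem.
\end{proof}

\section{Counterexamples}

In the commutative case the nearby states and the bounded perturbations are the
same set. In the quantum case they differ, and the next two propositions show
that neither can serve as the manifold. In both, $\omega$ is an arbitrary
faithful density operator on an infinite-dimensional space. Write
$\omega^h=\exp(\log\omega+h)$.

\begin{proposition}\label{nearby}
There exists $\rho\asymp\omega$ such that
$\tau=\exp\frac12(\log\rho+\log\omega)$ is not nearby $\omega$.
\end{proposition}

\begin{proof}
Work first on the span of $n$ eigenvectors of $\omega$, with eigenvalues
$w_i=e^{-t_i}$, where $1\le t_1<\dots<t_n$. Let
$\rho=\omega^{1/2}p\,\omega^{1/2}$ with $p=1+y$ positive definite, and put
$P_\lambda=\omega(\omega+\lambda)^{-1}$. The resolvent formula for the logarithm
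gives
\begin{equation}
\frac{(\log\rho-\log\omega)_{ij}}{\sqrt{w_iw_j}\,\log[w_i,w_j]}
=\int\big(y(1+P_\lambda y)^{-1}\big)_{ij}\,{\rm d}\mu_{ij}(\lambda).
\label{lac}
\end{equation}
Here $\mu_{ij}$ is the probability measure proportional to
${\rm d}\lambda/((w_i+\lambda)(w_j+\lambda))$. For $i>j$ the law of
$-\log\lambda$ is the uniform law on $[t_j,t_i]$, convolved with the logistic law.

Let all ratios $t_{m+1}/t_m$ tend to infinity. Then $P_\lambda$ converges in
$\mu_{ij}$-probability to the projection on the first $i-1$ vectors. So
(\ref{lac}) converges to the $j$-th entry of the row $p_{i,<i}(p_{<i,<i})^{-1}$,
uniformly for $p$ in compact sets of positive definite matrices. Write
$p=\ell d\ell^*$, with $d$ diagonal and $\ell$ lower triangular with unit
diagonal. Since $\ell^{-1}p$ is upper triangular, the limit equals
$-(\ell^{-1})_{ij}$. Note also that $C^{-1}\le p\le C$ implies $d\ge C^{-1}$, and
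hence $\|\ell\|\le C$.

Let $S$ be the $n$-by-$n$ lower shift, and take $p=e^{-4S}e^{-4S^*}$. Then
$e^{-8}\le p\le e^8$. The function $2/(1+e^{4z})$ has a pole at ${\rm i}\pi/4$,
so its Taylor coefficients are unbounded. Given $C$, one can therefore fix $n$
with $\|2(1+e^{4S})^{-1}\|>C$. Suppose that $C^{-1}\omega\le\tau\le C\omega$ along
a sequence of choices as above. A subsequence of
$\omega^{-1/2}\tau\omega^{-1/2}$ converges. By (\ref{lac}), the triangular factor
of its limit satisfies $\ell^{-1}=(1+e^{4S})/2$. This contradicts $\|\ell\|\le C$.

So for each $C=1,2,\dots$ there is a finite set of eigenvectors on which
$C^{-1}\omega\le\tau\le C\omega$ fails. These sets can be taken disjoint. Let $p$
be the direct sum of the corresponding matrices, with $p=1$ on the remaining
eigenvectors.
\end{proof}

\begin{proposition}\label{bounded}
Let $\phi(u)=u$.

(a) There is a bounded self-adjoint $h$ such that, with
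$\tau_t=(\omega^{th}+\omega^{-th})/2$, the function
$t\mapsto I_\phi(\tau_t\|\omega)$ is not of class $C^3$ near 0.

(b) For each $0\le\delta<1/2$ there is a bounded self-adjoint $h$, with
$h(\delta)$ bounded, such that $\log(\omega^h+\omega^{-h})-\log\omega$ is
unbounded.
\end{proposition}

\begin{proof}
Choose disjoint pairs of eigenvectors of $\omega$, with eigenvalues $\alpha_n$ and
$\alpha_ne^{-N_n}$, where $N_n\ge\max\{n,1/\alpha_n\}$. Let $h$ exchange the two
vectors of each pair and vanish on the other eigenvectors. Then $\tau_t$ is the
diagonal part of $\omega^{th}$. All terms in the expansion of its entries in
powers of $t$ are nonnegative. So the second entry in the $n$-th pair is at least
\begin{equation}
\alpha_nt^2\int_0^1se^{-sN_n}\,{\rm d}s\ge c\,\alpha_nt^2/N_n^2 .
\label{tail}
\end{equation}
Replacing $t$ by $e^{-\delta N_n}$ on the $n$-th pair proves (b).

The relative entropy is the sum $R(t)=\sum_nR_n(t)$ of the nonnegative
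contributions of the pairs; this also defines it when $\omega$ has infinite
entropy. Each $R_n(t)$ is $O(t^4)$. On each pair one has
$I_\phi(\omega^{th}\|\omega)\le t\Tr(\omega^{th}-\omega)h$. Together with
convexity this gives $R_n(t)\le C\alpha_nt^2$ for $|t|\le1$. By dominated
convergence $R(t)=o(t^2)$. If $R$ were of class $C^3$, it would be $O(|t|^3)$.
But at $t_n=e^{-N_n/4}$ and for large $n$, (\ref{tail}) gives
\[
R(t_n)\ge c\,\alpha_nt_n^2/N_n\ge c\,t_n^2/N_n^2 ,
\]
which is not $O(t_n^3)$.
\end{proof}

The trace of $\tau_t$ is analytic in $t$, so normalization does not affect (a).

For the last example let $\omega=e^{-N}$, with $N$ the number operator. Let $S$
be the unilateral shift and $h=c(S+S^*)$. Then $h(s)=c(e^{-s}S+e^sS^*)$ is bounded
for all $s$. By Theorem \ref{onto}, $\rho_\pm=\omega^{\pm h}$ belongs to
$\cM(\omega)$.

\begin{proposition}\label{oscillator}
(a) For each $\delta>1/2$ there is a value of $c$ for which $(\rho_++\rho_-)/2$ is
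not of the form $\omega^{h'}$ with $h'$ and $h'(\delta)$ bounded.

(b) For $\phi(u)=u^q$ with $0<q<2$, the set $\chi_\phi(\cM(e^{-N}))$ is convex if
and only if $q=1$.
\end{proposition}

\begin{proof}
Let $s=a+b$ with $|a|<|b|$, and suppose that $\tau^s=(\rho_+^s+\rho_-^s)/2$ as
forms on the finite vectors. The operators $W_\pm(r)=\rho_\pm^r\omega^{-r}$ are
given by (\ref{W}), so they lie in the $C^*$-algebra generated by $S$. This
algebra has a character which sends $S$ to ${\rm i}$. It sends $W_\pm(r)$ to
$\exp(\mp2{\rm i}c(\cosh r-1))$. Hence it sends
\[
\omega^{-a}\tau^s\omega^{-b}=\tfrac12\sum_\pm W_\pm(a)^*W_\pm(b)
\]
to $\cos(2c(\cosh b-\cosh a))$. Choose $c$ so that this number vanishes. Then the
operator is not invertible.

If $\tau^{2b}\asymp\omega^{2b}$, the L\"owner--Heinz inequality gives
$\tau^{2a}\asymp\omega^{2a}$. The operator would then be the product of the
invertible operators $(\tau^a\omega^{-a})^*$ and $\tau^b\omega^{-b}$. So
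$\tau^{2b}$ is not nearby $\omega^{2b}$.

For (a) take $s=1$ and $b=\delta$. Boundedness of $h'(\delta)$ would give
$\tau^{2\delta}\asymp\omega^{2\delta}$, by Lemma \ref{dyson} applied to
$\omega^{2\delta}$. For (b) with $q\ne1$ take $s=1-q$ and $b=\pm1/2$, with the
sign of $s$. The midpoint of $\chi_\phi(\rho_+)$ and $\chi_\phi(\rho_-)$ is then
not in the image. The case $q=1$ is Theorem \ref{onto}.
\end{proof}

Together with Theorem \ref{araki} and Proposition \ref{bounded}(b), this shows for
$\omega=e^{-N}$ and $\delta\ge0$ that the set of $\omega^h$ with $h$ and
$h(\delta)$ bounded is convex if and only if $\delta=1/2$.

\section{Summary and discussion}

A single non-abelian manifold structure carries the mixture coordinates and the
$\phi$-exponential coordinates, for all admissible $\phi$. Under the hypotheses
of Theorem \ref{dual} it supports the thermodynamic structure of \cite{NJ04},
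with infinitely many Hamiltonians which need not commute. For $\phi(u)=u^q$ with
$q>1$ they may be unbounded. The decay condition that defines the manifold is
empty for operators commuting with $\omega$. Proposition \ref{nearby} shows that
it cannot simply be dropped.

The construction has limits. All points of one component are nearby, as they must
be when mixture coordinates form an open chart. For $\phi(u)=u$ this allows
bounded Hamiltonians only. The metric $g$ is a weak Riemannian metric. The
deformed charts are obtained for operators on a Hilbert space, while on general
von Neumann algebras only the ordinary logarithm is treated. Finally, the image of
a deformed chart is shown to be open but is not described explicitly. By
Proposition \ref{oscillator} it need not be convex, whereas in the commutative
theory it is convex for all power laws.

\end{document}
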